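\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
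\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathrm{I}}
\allowdisplaybreaks

\title{Exact Impulse Responses in Time-Varying Quantile VAR Models:\\ Nonlinearity, Term Structure and Inference at All Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the exact multi-step quantile impulse response of a recursive time-varying quantile VAR with $p$ variables and $q$ lags, and we provide inference for it. At any horizon $h>pq$, the conditional quantiles can be linear in the state only if all quantiles respond identically. This threshold is sharp. At long horizons, the response is a linear function of the responses of the first two conditional moments, up to an exponentially smaller error. Under a dominant root, its shape across quantiles converges to a profile that need not be flat. For outcomes averaged over the horizon, asymmetry instead enters at relative order $h^{-1/2}$ and has a Gaussian shape.

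A plug-in estimator of the exact response obeys a functional central limit theorem at the rate of the one-step coefficients. The limit holds jointly over all horizons, even after dividing by the geometric decay of the response.

\medskip
\noindent\textit{Keywords}: Comonotonicity; Growth-at-Risk; Quantile Impulse Response; Simultaneous Inference; Transition Operator

\medskip
\noindent\textit{JEL Classification}: C14, C22, C32
\end{abstract}

\section{Introduction}

Empirical work on macroeconomic tail risk traces the effect of a shock in one of two ways. The direct approach runs a linear quantile regression at each horizon (\citealp{ABG2019,AGLMY2022,Ruzicka2024}). The iterative approach fits a one-step quantile vector autoregression (QVAR) and propagates it, often along a prescribed path of quantile levels (\citealp{MR2019,CM2024,AHT2026}). Neither calculation need give the change in a conditional quantile of the future outcome. We call that change the exact quantile impulse response (QIR).

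\citet{GLP2026} make the difficulty explicit in a model with time-varying coefficients. They define the exact QIR, note that it is nonlinear and cannot be found by iterating at a fixed quantile, and develop inference for its best linear projection at a fixed horizon. In U.S. data, they find that the asymmetry in the response of average growth fades with the horizon. Three questions remain. When does the projection equal the response? How does the response depend on the horizon? Can the response itself be estimated as precisely as the projection?

This paper answers all three for the recursive QVAR. A scalar example shows what the answers look like.

\begin{example}\label{Ex1}
Let $y_t=U_t+\frac14(1+2U_t)y_{t-1}$, where the $U_t$ are i.i.d. uniform on $(0,1)$. The one-step slope is $0.3$ at the quantile level $\tau=0.1$ and $0.7$ at $\tau=0.9$, so iterating at a fixed level suggests the responses $0.3^h$ and $0.7^h$.

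In fact, the linear quantile specification fails at every horizon $h\ge2$. The exact response to a unit change in $y_0$ is $2^{-h}\{g(\tau)+o(1)\}$, where $g$ is not constant. Asymmetry therefore persists in relative terms, although the decay rate is common to all quantiles. For the average of $y_1,\ldots,y_h$, the response is $h^{-1}\{1+O(h^{-1/2})\}$ at every $\tau$, and asymmetry disappears.
\end{example}

Our contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item On specification, we prove that linearity and asymmetry are incompatible at every horizon $h>pq$, and that this bound cannot be lowered (Theorem \ref{TM1}). Unbounded variables and explosive quantiles are allowed.

\item On the term structure, we show that the first two conditional moments govern all quantile responses at long horizons (Theorem \ref{TM2}). Comparing two spectral radii tells us whether the linear projection captures the leading term. For averaged outcomes we obtain a different law, under which fading asymmetry is automatic (Theorem \ref{TM3}).

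\item On inference, we establish a functional central limit theorem for the exact time-varying QIR over all horizons at once, and justify a resampling procedure (Theorem \ref{TM4}). It yields simultaneous bands whose width shrinks geometrically with the horizon.
\end{enumerate}

Among earlier studies, \citet{Woj2024} displays nonlinear multi-step quantiles by simulation. \citet{GL2023} and \citet{Vianna2026} derive limit theory for nonlinear mean responses at fixed horizons, and \citet{NS2025} study prediction intervals for the quantile autoregression of \citet{KX2006}. We know of no earlier characterization of linear multi-step quantiles, and no inference for the exact QIR that is uniform in the horizon.

Several of our tools are borrowed. The link between additive expected shortfall and common tail events is in \citet{WZ2021}. Long-horizon eigenfunction approximations appear in \citet{HS2009}, invariant polynomial spaces in \citet{CKT2012}, and spectral gaps for affine recursions in \citet{GuLP2016}. Fixed-horizon derivatives of quantiles are known from \citet{GLS2000} and \citet{CFL2018}. We expand resolvents with a loss of derivatives as in \citet{GoLi2006}. Our Edgeworth argument combines the methods of \citet{Nagaev1961} and \citet{GH1983}.

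Section \ref{Sec2} presents the model and the results, and Section \ref{Sec3} concludes. Appendix \ref{A1} states the preliminary lemmas, and Appendices \ref{A2} and \ref{A3} contain the proofs.

We use the following notation. Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $[p]=\{1,\ldots,p\}$. The indicator function is $\I(\cdot)$, and $\rho_\tau(u)=u\{\tau-\I(u<0)\}$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The set $\cT$ is a fixed compact subinterval of $(0,1)$. Positive constants $c$ and $C$ may change from line to line, and $\Rightarrow$ denotes weak convergence.

\section{The Model, Theory and Methodology}\label{Sec2}

Let $\by_t=(y_{1,t},\ldots,y_{p,t})^\top$ and $\gamma_t=t/T$. We consider the recursive QVAR of \citet{CM2024} with time-varying coefficients:
\begin{equation}\label{model}
y_{\ell,t}=\bz_{\ell,t}^\top\bth_\ell(U_{\ell,t},\gamma_t),\qquad
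\bz_{\ell,t}=(1,y_{1,t},\ldots,y_{\ell-1,t},\by_{t-1}^\top,\ldots,\by_{t-q}^\top)^\top,
\end{equation}
for $\ell\in[p]$ and $q\ge1$. Each \emph{rank} $U_{\ell,t}$ is uniform on $(0,1)$ and independent of everything generated before it. The recursive form determines the joint law of $\by_t$ given the past, which marginal quantile restrictions alone do not.

Fix a date $\gamma\in(0,1)$, an outcome variable $i$ and a shock variable $j$. As in Definition 1 of \citet{GLP2026}, population quantities refer to the model with coefficients frozen at $\bth_\ell(u)\coloneqq\bth_\ell(u,\gamma)$. We write $\dot\bth_\ell$ for the derivative in $u$. The state
\[
\bx_t=(y_{1,t},\ldots,y_{j,t},\by_{t-1}^\top,\ldots,\by_{t-q}^\top)^\top\in\mathbb R^{d},\qquad d=j+pq,
\]
collects the shock variable and its controls. A \emph{transition} from $\bx_{t-1}$ to $\bx_t$ generates $p$ new variables from a vector $\mathbf V_t$ of $p$ ranks, so that
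\[
\bx_t=\bb(\mathbf V_t)+\bA(\mathbf V_t)\bx_{t-1}.
\]
Put $\bPi_h=\bA(\mathbf V_h)\cdots\bA(\mathbf V_1)$, and let $\mathbf e$ be the unit vector with $\mathbf e^\top\bx_{t+1}=y_{i,t}$.

We place the shock at time $0$. Let $F_h(\cdot\mid\bx)$ and $Q_h(\cdot\mid\bx)$ be the distribution and quantile functions of $y_{i,h}$ given $\bx_0=\bx$. The exact QIR is
\begin{equation}\label{qir}
\Delta_h(\tau;\bx,\bx')\coloneqq Q_h(\tau\mid\bx')-Q_h(\tau\mid\bx),\qquad h\ge1.
\end{equation}
The counterfactual response of \citet{GLP2026} corresponds to raising $y_{j,0}$ by one unit.

\begin{assumption}\label{As1}\leavevmode
\begin{enumerate}[leftmargin=*]
\item Each $\bth_\ell$ is continuously differentiable and integrable on $(0,1)$.
\item There is a nonempty open convex set $\cX\subset\mathbb R^d$ such that $\bb(\bv)+\bA(\bv)\bx\in\cX$ for all $\bx\in\cX$ and $\bv\in(0,1)^p$. Every regressor $\bz_\ell$ arising in such a transition satisfies $\bz_\ell^\top\dot\bth_\ell(u)>0$ for all $u\in(0,1)$.
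\item From every $\bx_0\in\cX$, the state converges in distribution to the same law $\pi$, and $\pi(\cX)=1$.
\end{enumerate}
\end{assumption}

The second condition says that quantile curves do not cross. The third says that the initial state is eventually forgotten. We write $F$, $f$ and $Q$ for the stationary distribution function, density and quantile function of $y_{i,t}$.

\subsection{Linearity of Multi-Step Quantiles}

\begin{theorem}\label{TM1}
Let Assumption \ref{As1} hold and $h>pq$. Let $Y$ be $y_{i,h}$ plus any fixed linear combination of the variables preceding it. Consider the restriction
\begin{equation}\label{linear}
Q_\tau(Y\mid\bx_0=\bx)=\alpha(\tau)+\bx^\top\bbe(\tau)\quad\text{for all }\bx\text{ in a nonempty open set }\mathcal O\subset\cX.
\end{equation}
\begin{enumerate}[leftmargin=*]
\item If \eqref{linear} holds for all $\tau\in(0,1)$, then $\bbe(\tau)\equiv\bbe$ is constant. Moreover, $Y=\bx_0^\top\bbe+\varepsilon$, where $\varepsilon$ depends on the future ranks only.
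\item If the $\bth_\ell$ are real analytic, it suffices that \eqref{linear} hold on some lower tail $\tau\in(0,\tau_0)$.
\item For every $p$ and $q$, there is a model satisfying Assumption \ref{As1} in which the conclusion of part 1 fails at $h=pq$.
\end{enumerate}
\end{theorem}

Beyond horizon $pq$, a linear quantile local projection is therefore either misspecified or equal to the mean response at every quantile. The theorem covers endpoint outcomes and, after rescaling, averages over the horizon. The baseline application of \citet{GLP2026} has $p=2$ and $q=1$, so all of their horizons $3,6,9,12$ exceed the threshold.

Assumption \ref{As1}.3 cannot be dropped. The multiplicative model $y_t=\beta(U_t)y_{t-1}$ on $(0,\infty)$, with $\beta$ positive and increasing, has linear and asymmetric quantiles at every horizon.

\subsection{Long-Horizon Responses}

Although quantiles do not propagate linearly, moments do. The transition operator $P\phi(\bx)=E[\phi(\bx_1)\mid\bx_0=\bx]$ maps polynomials of degree at most two to themselves. Call this finite-dimensional restriction $P_2$. It gives a linear recursion for $\boldsymbol\mu_h(\bx)$, the vector of first and second moments of $\bx_h$ given $\bx_0=\bx$.

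Let $r_1$ be the spectral radius of $E[\bA(\mathbf V_1)]$, and let
\[
r_k=\lim_{h\to\infty}(E\|\bPi_h\|^k)^{1/h}\quad(k=2,3),\qquad r_*=\max\{r_1,r_2\}.
\]
By Lemma \ref{L2}, $r_2$ is the spectral radius of $\bS\mapsto E[\bA^\top\bS\bA]$, and $r_*$ is the largest modulus among the eigenvalues of $P_2$ other than $1$. We say that there is a \emph{dominant root} $\lambda$ if exactly one eigenvalue, counted with multiplicity, has modulus $r_*$. It is then real, and we denote its real eigenpolynomial by $\psi$.

\begin{assumption}\label{As2}\leavevmode
\begin{enumerate}[leftmargin=*]
\item $\int_0^1\|\bth_\ell(u)\|^3\dd u<\infty$ for each $\ell$, and $r_3<\min\{r_*,1\}$.
\item For some $h_0$, the function $F_{h_0}(y\mid\bx)$ has bounded continuous derivatives up to order five on $\mathbb R\times\cX$.
\item $f>0$ on $\{0<F<1\}$.
\end{enumerate}
\end{assumption}

Assumption \ref{As2} allows unbounded variables. For instance, with $i=1$ and $j=p$, its second part holds if the outcome equation has a Gaussian shock whose affine scale is bounded away from zero. The next assumption gives primitive conditions for the bounded case.

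\begin{assumption}\label{As3}\leavevmode
\begin{enumerate}[leftmargin=*]
\item Each $\bth_\ell$ is twice continuously differentiable on $[0,1]$.
\item Assumption \ref{As1}.2 holds with a bounded $\cX$, and its two conditions extend to all $\bx$ in the closure $\bar\cX$ and all ranks in $[0,1]$.
\item $\mathbf e^\top\bA(\bv_n)\cdots\bA(\bv_1)\ne\mathbf 0$ for all $n\ge1$ and $\bv_1,\ldots,\bv_n\in[0,1]^p$.
\end{enumerate}
\end{assumption}

Bounded support is a common way to keep non-parallel quantile planes from crossing; see \citet{AHT2026}. The last condition says that no history of ranks cuts the outcome off from the entire initial state. It holds, for example, if the coefficient matrix of the $q$th lag is nonsingular at every combination of ranks.

\begin{lemma}\label{LM1}
Assumption \ref{As3} implies Assumptions \ref{As1} and \ref{As2}, with $r_3<r_2$.
\end{lemma}

\begin{theorem}\label{TM2}
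Let Assumptions \ref{As1} and \ref{As2} hold. The following expansions hold as $h\to\infty$, uniformly in $\tau\in\cT$ and in $\bx,\bx'$ in bounded subsets of $\cX$.
\begin{enumerate}[leftmargin=*]
\item For each $\varrho>\max\{r_3,r_*^2\}$ there is a vector $\mathbf g(\tau)$, free of $h$ and of the states, such that
\[
\Delta_h(\tau;\bx,\bx')=\mathbf g(\tau)^\top\{\boldsymbol\mu_h(\bx')-\boldsymbol\mu_h(\bx)\}+O(\varrho^h).
\]
\item If there is a dominant root, then for a function $g$ on $(0,1)$ and some $\varrho<|\lambda|$,
\[
\Delta_h(\tau;\bx,\bx')=\lambda^h\,g(\tau)\,\{\psi(\bx')-\psi(\bx)\}+O(\varrho^h).
\]
The polynomial $\psi$ has degree one if $r_1>r_2$, and degree two if $r_2>r_1$.
\item Let Assumption \ref{As3} hold, and let $(\alpha_h(\tau),\bbe_h(\tau))$ minimize $E\rho_\tau(y_{i,h}-\alpha-\bx_0^\top\bbe)$ with $\bx_0\sim\pi$. Then, for each $\varrho>r_2$,
\[
\Delta_h(\tau;\bx,\bx')=(\bx'-\bx)^\top\bbe_h(\tau)+O(\varrho^h).
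\]
\end{enumerate}
\end{theorem}

In part 1 we may take $\varrho<r_*$, so higher moments contribute no dynamics of their own to the leading term. This accords with the good growth-at-risk forecasts that \citet{BS2021} obtain from volatility models. Part 2 separates the roles of the horizon, the quantile and the state.

Parts 2 and 3 also settle the accuracy of the best linear projection. If $r_1>r_2$, its error is exponentially smaller than $r_*^h$. If $r_2>r_1$, there is a dominant root and $g(\tau)\neq0$, the leading term is quadratic in the state. Every linear approximation then has an error as large, in order, as the response.

The next result shows when the profile $g$ is asymmetric.

\begin{proposition}\label{PR1}
Let Assumption \ref{As3} hold with a dominant root, and let $\bar Q=\int_0^1Q(\tau)\dd\tau$. Then
\begin{align*}
\lambda^{-h}\{E[y_{i,h}\mid\bx']-E[y_{i,h}\mid\bx]\}&\to\{\psi(\bx')-\psi(\bx)\}\int_0^1g(\tau)\dd\tau,\\
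\lambda^{-h}\{\mathrm{Var}(y_{i,h}\mid\bx')-\mathrm{Var}(y_{i,h}\mid\bx)\}&\to2\{\psi(\bx')-\psi(\bx)\}\int_0^1g(\tau)\{Q(\tau)-\bar Q\}\dd\tau.
\end{align*}
In particular, $g$ is not constant whenever the second limit is nonzero.
\end{proposition}

Example \ref{Ex1} satisfies Assumption \ref{As3} with $\cX=(-1,5)\times(-2,6)$. There $\lambda=\frac12$, $\bar Q=1$ and $\psi=y_0-1$. Given $y_0$,
\[
E(y_h-1)^2=\tfrac{13}{48}E(y_{h-1}-1)^2+\tfrac18\lambda^{h-1}(y_0-1)+\text{constant}.
\]
Solving this recursion gives $\int g=1$ and $\int g\,(Q-\bar Q)=3/11$.

\subsection{Averaged Outcomes}

Growth-at-risk regressions often use the average $S_h/h$, where $S_h=\sum_{t=1}^hy_{i,t}$.

\begin{theorem}\label{TM3}
Let Assumptions \ref{As3}.1 and \ref{As3}.2 hold. Then the limits
\[
D_1=\lim_h\{E[S_h\mid\bx']-E[S_h\mid\bx]\},\qquad D_2=\lim_h\{\mathrm{Var}(S_h\mid\bx')-\mathrm{Var}(S_h\mid\bx)\}
\]
exist, and $\omega^2=\lim_h\mathrm{Var}(S_h\mid\bx)/h$ is positive and free of $\bx$. Uniformly in $\tau\in\cT$ and $\bx,\bx'\in\cX$,
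\[
Q_\tau(S_h/h\mid\bx')-Q_\tau(S_h/h\mid\bx)=\frac{D_1}{h}+\frac{D_2}{2\omega}\,\frac{\Phi^{-1}(\tau)}{h^{3/2}}+O(h^{-2}).
\]
\end{theorem}

Whenever $D_1\ne0$, relative asymmetry in the averaged outcome vanishes, however strong it is at one step. The fading reported by \citet{GLP2026} is thus what any model in this class predicts for averages. By Proposition \ref{PR1}, it does not imply that the response of $y_{i,h}$ becomes symmetric.

\subsection{Estimation and Inference}

Let $K$ be a kernel and $\delta$ a bandwidth. Put $N=T\delta$, $w_t=(\gamma_t-\gamma)/\delta$ and $K_t=K(w_t)$. At each point $u$ of the grid $\{1/J,\ldots,(J-1)/J\}$, we run the local-linear quantile regression
\[
(\widehat\bb_\ell^0(u),\widehat\bb_\ell^1(u))\in\operatorname*{arg\,min}_{\bb^0,\bb^1}\sum_tK_t\,\rho_u(y_{\ell,t}-\bz_{\ell,t}^\top\bb^0-w_t\bz_{\ell,t}^\top\bb^1).
\]
Let $\cL$ denote linear interpolation on the grid, continued linearly to $0$ and $1$, and set $\widehat\bth_\ell=\cL\widehat\bb_\ell^0$. The estimator $\widehat\Delta_h$ is the exact response \eqref{qir} of the model with coefficients $\widehat\bth$. We treat it as computed without simulation error.

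For critical values, define
\[
\widehat\bSig_\ell=\frac1N\sum_tK_t^2\bz_{\ell,t}\bz_{\ell,t}^\top,\qquad
\widehat\bH_\ell(u)=\frac1N\sum_t\frac{K_t\bz_{\ell,t}\bz_{\ell,t}^\top}{\bz_{\ell,t}^\top\partial_u\widehat\bth_\ell(u)},
\]
using right derivatives. Draw independent vectors $\mathbf B_\ell$ of independent Brownian bridges, and set
\[
\bth_\ell^*=\widehat\bth_\ell+N^{-1/2}\cL\big[\widehat\bH_\ell^{-1}\widehat\bSig_\ell^{1/2}\mathbf B_\ell\big].
\]
Let $\Delta_h^*$ be the exact response under $\bth^*$.

\begin{assumption}\label{As4}\leavevmode
\begin{enumerate}[leftmargin=*]
\item Each $\bth_\ell(\cdot,\cdot)$ is twice continuously differentiable on $[0,1]$ times a neighbourhood of $\gamma$. The observed states with $|\gamma_t-\gamma|\le2\delta$ lie in $\cX$.
\item $K$ is a symmetric Lipschitz density supported on $[-1,1]$, and $\delta\asymp T^{-a}$ with $1/5<a<1$.
\item $J/N^{1/4}\to\infty$ and $J=O(\min\{N^{1/3},\delta^{-1}\})$.
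\end{enumerate}
\end{assumption}

For example, $\delta\asymp T^{-1/4}$ and $J\asymp T^{1/4}$ are admissible.

\begin{theorem}\label{TM4}
Let Assumptions \ref{As3} and \ref{As4} hold, and consider either normalization below.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\varrho=\widehat\varrho=\varrho^*$ is a constant in $(r_*,1]$.
\item There is a dominant root, and $\varrho,\widehat\varrho,\varrho^*$ are the dominant roots under $\bth,\widehat\bth,\bth^*$.
\end{enumerate}
Then, as bounded functions of $(h,\tau,\bx,\bx')\in\{1,2,\ldots\}\times\cT\times\cX^2$ with the supremum norm,
\[
\sqrt{T\delta}\,\big(\widehat\varrho^{\,-h}\widehat\Delta_h-\varrho^{-h}\Delta_h\big)\Rightarrow\mathcal Z,
\]
where $\mathcal Z$ is a tight centred Gaussian process. Conditionally on the data, $\sqrt{T\delta}\{(\varrho^*)^{-h}\Delta_h^*-\widehat\varrho^{\,-h}\widehat\Delta_h\}\Rightarrow\mathcal Z$ in probability.
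\end{theorem}

The rate equals that of \citet{GLP2026} for the projection at a single horizon. Under (a), let $c^*$ be the conditional $1-\alpha$ quantile of the supremum norm of the resampled process. Unless $\mathcal Z\equiv0$, the band $\widehat\Delta_h\pm c^*\varrho^h/\sqrt{T\delta}$ has asymptotic coverage $1-\alpha$ simultaneously over all horizons, quantiles in $\cT$, and states.

Normalization (b) controls relative errors. Fix $\bx,\bx'$ and suppose that $\inf_h|\lambda^{-h}\Delta_h(\tau')|>0$. The normalization cancels in the asymmetry ratio $\Delta_h(\tau)/\Delta_h(\tau')$, which is therefore estimated at rate $\sqrt{T\delta}$ uniformly over all $h$. In addition, $\widehat\Delta_h(\tau')/\Delta_h(\tau')\to_P1$ whenever $h=o(\sqrt{T\delta})$, because the proof shows that $\widehat\varrho-\lambda=O_P(N^{-1/2})$.

Finally, suppose that the coefficients keep drifting after a shock at date $\gamma$. By the contraction in Lemma \ref{L1}, the actual and frozen paths differ by $O(h/T)$ for $h\le T\delta$, and so do their quantiles. At fixed horizons, Theorem \ref{TM4} thus also applies to the response of the actual process.

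\section{Conclusion}\label{Sec3}

In a recursive quantile VAR, asymmetry beyond horizon $pq$ forces the multi-step quantiles to be nonlinear. The exact response nevertheless has a simple long-horizon structure, and it can be estimated at the one-step rate over all horizons together. These results rely on a correctly specified one-step model, and the long-horizon statements concern frozen coefficients. Theorems \ref{TM3} and \ref{TM4} also use bounded support. Extending Theorem \ref{TM4} to unbounded variables would require control of extreme regression quantiles.

\appendix
\section*{Appendix A}
\renewcommand{\thesubsection}{A\arabic{subsection}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}\setcounter{lemma}{0}\setcounter{equation}{0}

\subsection{Notation and Preliminary Lemmas}\label{A1}

\textbf{Paths.} Number the variables generated after $\bx_0=\bx$ as $y_{(1)},\ldots,y_{(n)}=y_{i,h}$, with ranks $\bu=(u_1,\ldots,u_n)$. Thus $y_{(k)}=\bz_{(k)}^\top\bth_{(k)}(u_k)$. Let $Y$ be as in Theorem \ref{TM1}. Define
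\[
s_k(\bx,\bu)=\bz_{(k)}^\top\dot\bth_{(k)}(u_k),
\]
and let $m_k(\bu)$ be the total derivative of $Y$ with respect to $y_{(k)}$ when later ranks are held fixed. Then
\begin{equation}\label{grad}
\partial Y/\partial u_k=m_ks_k,\qquad m_n=1.
\end{equation}
The scale $s_k$ is affine in $\bx$, is positive on $\cX$, and involves only the ranks $\bu_{\le k}$. The multiplier $m_k$ is free of $\bx$ and involves only $\bu_{>k}$. Since all scales are positive, the path has a joint density.

\medskip\noindent
\textbf{Perturbations.} Under Assumption \ref{As3}.1, let $\Theta_M$ be the set of continuous, piecewise $C^2$ coefficient functions $\bvt$ such that $\dot\bvt$ has total variation at most $M$ and
\[
\|\bvt-\bth\|_\infty+\|\dot\bvt-\dot\bth\|_\infty\le\epsilon_0 .
\]
Here $M$ is large enough that $\bth\in\Theta_M$, and $\epsilon_0>0$ is sufficiently small. Constants may depend on $M$. We put $\bet=\bvt-\bth$ and mark quantities computed under $\bvt$ by a subscript.

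A family $G_{\bvt}$ in a normed space is \emph{regular} if there is a linear map $G'$ on $C[0,1]$ such that, on $\Theta_M$,
\[
\|G_{\bth}\|\le C,\qquad\|G'\|\le C,\qquad\|G_{\bvt}-G_{\bth}-G'[\bet]\|\le C\|\bet\|_\infty^2 .
\]
Regularity is preserved by bounded bilinear operations. We write $C_b^L$ for the functions on $\mathbb R\times\cX$ with bounded continuous derivatives up to order $L$.

\medskip\noindent
\textbf{Function spaces.} Fix $\bx^\circ\in\cX$. For $k\ge3$, let $\cB_k$ be the Banach space of complex $C^k$ functions on $\cX$ with
\[
\|\phi\|_k=\sum_{l=0}^2\|\nabla^l\phi(\bx^\circ)\|+\sum_{l=3}^k\sup_{\cX}\|\nabla^l\phi\|<\infty .
\]
For bounded $\cX$, this norm is equivalent to the usual $C^k$ norm.

\begin{lemma}\label{L1}
Under Assumptions \ref{As3}.1 and \ref{As3}.2, the following hold uniformly on $\Theta_M$.
\begin{enumerate}[leftmargin=*]
\item Transitions map $\bar\cX$ into a compact subset of $\cX$, $c\le s_k\le C$, and $\|\bPi_h\|\le C\kappa^h$ for some $\kappa<1$.
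\item $F_h(y+a\mid\bx)\ge\Phi\{\Phi^{-1}(F_h(y\mid\bx))+ca\}$ for all $h,\bx,y$ and $a>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
Let Assumption \ref{As1} hold, with $\int\|\bth_\ell\|^3<\infty$ and $r_3<1$.
\begin{enumerate}[leftmargin=*]
\item The eigenvalues of $P_2$ are $1$, those of $E\bA$, and those of $\bS\mapsto E[\bA^\top\bS\bA]$ on symmetric matrices. The last map has spectral radius $r_2$, and $r_1^2\le r_2<1$.
\item $P$ is bounded on $\cB_3$. In $\{|\zeta|>r_3\}$, its spectrum and spectral subspaces are those of $P_2$.
\item Let Assumptions \ref{As3}.1 and \ref{As3}.2 hold. Fix $k\ge3$ and a compact subset of $\{|\zeta|>r_3\}$ containing no eigenvalue of $P_2$. Then $(\zeta-P_{\bvt})^{-1}$ is bounded on $\cB_k$, uniformly over this set and $\Theta_M$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L3}
Under Assumption \ref{As3}, for each $L$ there is an $h_0$ such that $F_{h_0,\bvt}$ is regular in $C_b^L$.
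\end{lemma}

\begin{lemma}\label{L4}
Let Assumptions \ref{As3}.1 and \ref{As3}.2 hold, and fix $h$. There is a bounded linear map $Q_h'$ with the following property. If $t_\nu\downarrow0$ and $\bet_\nu\to\bet$ in $C[0,1]$, then
$t_\nu^{-1}(Q_{h,\bth+t_\nu\bet_\nu}-Q_h)\to Q_h'[\bet]$ uniformly on $\cT\times\bar\cX$.
\end{lemma}

\begin{lemma}\label{L5}
Under Assumptions \ref{As3}.1 and \ref{As3}.2, $|E[e^{\ii\xi S_h}\mid\bx]|\le\exp(-ch\min\{\xi^2,1\})$ for all real $\xi$, all $\bx\in\cX$ and all $h>q$.
\end{lemma}

For the last lemma, take expectations under the frozen stationary law and define
\[
\bH_\ell(u)=E\Big[\frac{\bz_\ell\bz_\ell^\top}{\bz_\ell^\top\dot\bth_\ell(u)}\Big],\qquad\bSig_\ell=E[\bz_\ell\bz_\ell^\top]\int K^2,\qquad\mathbf G_\ell=\bH_\ell^{-1}\bSig_\ell^{1/2}\mathbf B_\ell .
\]

\begin{lemma}\label{L6}
Under Assumptions \ref{As3} and \ref{As4}:
\begin{enumerate}[leftmargin=*]
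\item $\sqrt N(\widehat\bth-\bth)\Rightarrow\mathbf G$ and $\sqrt N(\bth^*-\widehat\bth)=\mathbf G+o_P(1)$ in $C[0,1]$.
\item The derivatives of $\widehat\bth$ and $\bth^*$ converge uniformly in probability to $\dot\bth$, and their total variations are $O_P(1)$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the Main Results}\label{A2}

\begin{proof}[Proof of Theorem \ref{TM1}]
We prove parts 1 and 2 together, with $\tau_0=1$ in part 1. Let $\Omega=(0,1)^n$. Take $\bx^\circ\in\mathcal O$ and put
\[
Y^\circ(\bu)=Y(\bx^\circ,\bu),\qquad\sigma_k(\bx,\bu)=s_k(\bx,\bu)/s_k(\bx^\circ,\bu).
\]

\emph{Step 1: the rank of $Y$ does not depend on the state.} The variable $Y(\bx,\cdot)$ is integrable, being affine in each of finitely many independent integrable vectors. Its law is continuous by \eqref{grad}, and its support is an interval. Let $R$ be the distribution function of $Y^\circ$ evaluated at $Y^\circ$. Then $R$ is uniformly distributed and continuous on $\Omega$.

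Write $Q_\tau=Q_\tau(Y\mid\bx)$. For $\tau<\tau_0$,
\[
E[Y\,\I(R\le\tau)]-\int_0^\tau Q_v\dd v=E\big[(Y-Q_\tau)\{\I(R\le\tau)-\I(Y\le Q_\tau)\}\big].
\]
The integrand on the right is nonnegative. The left side is affine in $\bx\in\mathcal O$ and vanishes at the interior point $\bx^\circ$. It therefore vanishes on $\mathcal O$, so $\{R\le\tau\}=\{Y\le Q_\tau\}$ almost surely. Using rational $\tau$ and continuity, we get $Y(\bx,\bu)=Q_{R(\bu)}(Y\mid\bx)$ on the open set $\{R<\tau_0\}$.

On that set, $Y(\bx,\cdot)$ is constant along the level surfaces of $Y^\circ$, so the two gradients are parallel. Comparing their last coordinates gives
\begin{equation}\label{parallel}
\nabla_{\bu}Y(\bx,\bu)=\sigma_n(\bx,\bu)\nabla_{\bu}Y^\circ(\bu).
\end{equation}
Both sides are affine in $\bx$, so \eqref{parallel} holds for every $\bx$. In part 2 it extends to all of $\Omega$ by analyticity. By \eqref{grad},
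\begin{equation}\label{active}
m_k(\bu)\ne0\quad\Longrightarrow\quad\sigma_k(\cdot,\bu)=\sigma_n(\cdot,\bu).
\end{equation}

\emph{Step 2: if $k<n$ and $m_k\not\equiv0$, then $\sigma_k$ is free of $\bu$.} Take any $\bu_{\le k}$ and complete it to a point at which $m_k\ne0$. Near this point, use $(u_1,\ldots,u_{n-1},Y^\circ)$ as coordinates on a small box. By \eqref{parallel}, $Y(\bx,\cdot)$ is a function of $Y^\circ$ alone there, and so is its derivative $\sigma_n$. By \eqref{active}, $\sigma_n=\sigma_k$, which is a function of $\bu_{\le k}$ alone. Both are thus constant on the box. Hence $\sigma_k$ is locally constant on the connected set $(0,1)^k$.

\emph{Step 3: a chain of proportional scales.} Suppose that the open set $\Omega_1=\{\bu:\nabla_{\bx}s_n\ne\mathbf0\}$ is not empty. Let $a_{lk}(u_l)$ and $\ba_l(u_l)$ be the coefficients on $y_{(k)}$ and on $\bx$ in the equation for $y_{(l)}$. Put $\dot m_k=\partial m_k/\partial u_n$. Since $h>q$, we have $\ba_n=\mathbf0$. Differentiating the chain rule with respect to $u_n$ gives
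\begin{equation}\label{chain}
\nabla_{\bx}s_n=\sum_{l<n}\dot m_l\ba_l,\qquad\dot m_k=\dot a_{nk}+\sum_{k<l<n}\dot m_la_{lk}\quad(k<n).
\end{equation}
For $\bu\in\Omega_1$, let $\bar k$ be the largest $k$ with $\dot a_{nk}(u_n)\ne0$. It exists by \eqref{chain}. Choose $\bu^*\in\Omega_1$ to maximize $\bar k$. Then $\bar k$ is constant near $\bu^*$, and $\dot m_{\bar k}(\bu^*)=\dot a_{n\bar k}(u_n^*)\ne0$.

Following nonzero terms in \eqref{chain}, we find indices $k_1<\cdots<k_b=n$ with $\dot m_k(\bu^*)\ne0$ for $k=k_1,\ldots,k_{b-1}$. The first of these variables is dated at most $q$, and consecutive ones are dated at most $q$ apart. Thus $bq\ge h>pq$, and so $b>p$.

Each of $m_{k_1},\ldots,m_{k_{b-1}},m_{\bar k}$ is strictly monotone in $u_n$ near $\bu^*$. After a small change in $u_n^*$, all of them are nonzero at $\bu^*$. Put $\sigma=\sigma_n(\cdot,\bu^*)$, a nonconstant affine function that is positive on $\cX$. By \eqref{active} and Step 2,
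\begin{equation}\label{same}
\sigma_k(\cdot,\bu)=\sigma\quad\text{for all }\bu\in\Omega\text{ and }k\in\{k_1,\ldots,k_{b-1},\bar k\}.
\end{equation}
We also have $\sigma_n(\cdot,\bu)=\sigma$ whenever $u_n=u_n^*$. Indeed, $s_n$ then does not involve the ranks strictly between $\bar k$ and $n$. Setting them to their starred values makes $m_{\bar k}\neq0$, and \eqref{active} and \eqref{same} apply.

\emph{Step 4: contradiction.} Since $b>p$, two members $k<l$ of the chain belong to the same equation, say $l=k+\nu p$. By time homogeneity,
\[
s_l(\bx,u_1,\ldots,u_l)=s_k(\bx_\nu,u_{\nu p+1},\ldots,u_l).
\]
Take $u_l=u_l^*$. By Step 3, the left side is a multiple of $\sigma(\bx)$ and the right side is a multiple of $\sigma(\bx_\nu)$, with positive factors that are free of $\bx$. Hence $\sigma(\bx_\nu)/\sigma(\bx)$ is free of $\bx$ for every value of the first $\nu p$ ranks.

By iteration, the law of $\sigma(\bx_{\nu t})/\sigma(\bx)$ is free of $\bx$ for every $t$. By Assumption \ref{As1}.3, the same is true of $\sigma(\bx_\infty)/\sigma(\bx)$, where $\bx_\infty\sim\pi$. As $\sigma(\bx_\infty)>0$ almost surely, $\sigma$ must be constant. This is a contradiction.

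Thus $\Omega_1$ is empty and $\sigma_n\equiv1$. By \eqref{parallel}, $Y(\bx,\bu)-Y^\circ(\bu)$ is free of $\bu$. It is also affine in $\bx$, which proves parts 1 and 2.

For part 3, let $\epsilon_{\ell,t}=(1+U_{\ell,t})/4$ and
\[
y_{\ell,t}=\epsilon_{\ell,t}\,y_{\ell+1,t-q}\quad(\ell<p),\qquad y_{p,t}=\epsilon_{p,t}(1+y_{1,t-q}).
\]
Assumption \ref{As1} holds with $\cX=(0,\infty)^d$. The variable $y_{1,pq}$ equals $1+y_{1,0}$ times a product of $p$ independent $\epsilon$'s. Its quantiles are linear in the state, with a slope that is strictly increasing in $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LM1}]
Lemma \ref{L1}.1 gives Assumption \ref{As1}.3, as well as $r_3\le\kappa r_2<1$. By Assumption \ref{As3}.3, $E[\bPi_h^\top\bPi_h]\ne\mathbf0$ for all $h$. The map $\bS\mapsto E[\bA^\top\bS\bA]$ is therefore not nilpotent, so $r_2>0$ and $r_3<r_2$. Lemma \ref{L3} gives Assumption \ref{As2}.2, and hence the smoothness of $F=\int F_{h_0}(\cdot\mid\bx)\pi(\mathrm d\bx)$. Letting $h\to\infty$ in Lemma \ref{L1}.2 gives $f\ge c\,\varphi(\Phi^{-1}(F))$.
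\end{proof}

\begin{proof}[Proof of Theorem \ref{TM2}]
(1). Decreasing $\varrho$ if necessary, assume that $\varrho<1$ and that no eigenvalue of $P_2$ has modulus $\varrho$. Choose $\varrho_1>r_*$ with $\varrho_1^2<\varrho$.

Put $\phi_y=F_{h_0}(y\mid\cdot)$, so that $F_h(y\mid\cdot)=P^{h-h_0}\phi_y$. For $a\le2$, the functions $\partial_y^a\phi_y$ are bounded, and they are bounded in $\cB_3$ uniformly in $y$. On bounded functions, the spectral projection for the eigenvalue $1$ is integration against $\pi$, by Assumption \ref{As1}.3. Lemma \ref{L2} then gives
\begin{equation}\label{cdfrate}
\sup_y\|\partial_y^a\{F_h(y\mid\cdot)-F(y)\}\|_3\le C\varrho_1^h,\qquad a=0,1,2 .
\end{equation}

Let $\mathcal E$ be the spectral projection for the eigenvalues in $\{\varrho<|\zeta|<1\}$. Its range consists of polynomials of degree at most two, and $P$ is invertible on it. With $G_y=P^{-h_0}\mathcal E\phi_y$, we have, uniformly in $y$,
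\begin{equation}\label{cdfexp}
F_h(y\mid\bx)=F(y)+P^hG_y(\bx)+O(\varrho^h).
\end{equation}

By \eqref{cdfrate} and Assumption \ref{As2}.3, $Q_h(\tau\mid\bx)-Q(\tau)=O(\varrho_1^h)$. Between these two points, $\partial_yF_h=f(Q(\tau))+O(\varrho_1^h)$, since $f$ is Lipschitz. The mean value theorem yields
\begin{equation}\label{qexp}
Q_h(\tau\mid\bx)=Q(\tau)-\frac{P^hG_{Q(\tau)}(\bx)}{f(Q(\tau))}+O(\varrho^h+\varrho_1^{2h}).
\end{equation}
Now $P^hG_y(\bx)=E[G_y(\bx_h)\mid\bx]$ is an affine function of $\boldsymbol\mu_h(\bx)$, with coefficients depending only on $y$. This proves part 1.

(2). Take $\varrho<|\lambda|$ so close to $|\lambda|$ that $\mathcal E$ has rank one. Then $G_y=G(y)\psi$ for a scalar function $G$. The expansion follows from \eqref{qexp} with $g(\tau)=-G(Q(\tau))/f(Q(\tau))$. The polynomial $\psi$ is affine exactly when $\lambda$ is an eigenvalue of $E\bA$, which gives the statement on its degree.

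(3). Let $r_2<\varrho<1$. Lemmas \ref{LM1} and \ref{L2} show that $\varrho>\max\{r_3,r_*^2\}$ and that the range of $\mathcal E$ consists of affine functions. By \eqref{qexp}, $Q_h(\tau\mid\cdot)$ is within $O(\varrho^h)$ of an affine function $a_h$, uniformly on $\cX$.

A predictor $Q_h+D$ has excess check loss $E\int_0^D\{F_h(Q_h+s\mid\bx_0)-\tau\}\dd s$. By \eqref{cdfrate} and Lemma \ref{L1}.2, this lies between $cE\min\{D^2,|D|\}$ and $CED^2$. Comparing the best affine predictor with $a_h$, we see that its error satisfies $E\min\{D^2,|D|\}=O(\varrho^{2h})$. Hence $E|D|=O(\varrho^h)$.

The law $\pi$ has a density, because $\bx_{q+1}$ consists of newly generated variables. The $L^1(\pi)$ norm and the supremum norm on $\cX$ are therefore equivalent on affine functions. Thus the best predictor is uniformly within $O(\varrho^h)$ of $a_h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PR1}]
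By \eqref{cdfexp}, $\lambda^{-h}\{F_h(y\mid\bx)-F(y)\}\to\psi(\bx)G(y)$ uniformly in $y$. By Lemma \ref{L1}.1, $y_{i,h}$ is within $C\kappa^h$ of a stationary variable. Hence $G=0$ outside the closure of the interval $\{0<F<1\}$. For a polynomial $\phi$, integration by parts and the substitution $y=Q(\tau)$ give
\[
\lambda^{-h}\Big\{E[\phi(y_{i,h})\mid\bx]-\int\phi\dd F\Big\}\to\psi(\bx)\int_0^1\phi'(Q(\tau))g(\tau)\dd\tau .
\]
Take $\phi(y)=y$ and $\phi(y)=(y-\bar Q)^2$, and note that $(E[y_{i,h}\mid\bx]-\bar Q)^2=O(\lambda^{2h})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TM3}]
The operators $P_\zeta\phi=P(e^{\zeta\mathbf e^\top(\cdot)}\phi)$ on $\cB_3$ are analytic in $\zeta$, and $E[e^{\zeta S_h}\mid\bx]=PP_\zeta^h1(\bx)$. By Lemmas \ref{L1} and \ref{L2}, $P$ has the simple eigenvalue $1$, and the rest of its spectrum lies in a smaller disc. An isolated simple eigenvalue and its projection vary analytically \citep[Chapter VII]{Kato1995}. Hence, for small complex $\zeta$ and some $\varrho<1$,
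\begin{equation}\label{mgf}
E[e^{\zeta S_h}\mid\bx]=\exp\{h\Lambda(\zeta)+\Psi(\zeta,\bx)\}+O(|\zeta|\varrho^h).
\end{equation}
Here $\Lambda$ and $\Psi$ are analytic, bounded uniformly in $\bx$, and zero at $\zeta=0$.

Let $\Lambda_k$ and $\Psi_k(\bx)$ be their $k$th derivatives at zero. Differentiating \eqref{mgf} with Cauchy's estimates gives $D_k=\Psi_k(\bx')-\Psi_k(\bx)$ for $k=1,2$, and $\omega^2=\Lambda_2$. Comparing \eqref{mgf} with Lemma \ref{L5} as $h\to\infty$ gives $\mathrm{Re}\,\Lambda(\ii\xi)\le-c\xi^2$ for small $\xi$. Thus $\omega>0$.

Let $\tilde S_h=\{S_h-h\Lambda_1-\Psi_1(\bx)\}/(\omega\sqrt h)$. For $|\xi|\le c\sqrt h$, a Taylor expansion of \eqref{mgf} shows that its characteristic function is
\[
e^{-\xi^2/2}\Big\{1+\frac{p_1(\ii\xi)}{\sqrt h}+\frac{p_2(\ii\xi)}h-\frac{\Psi_2(\bx)\xi^2}{2\omega^2h}\Big\}+O\big(h^{-3/2}|\xi|e^{-\xi^2/4}+|\xi|\varrho^h\big).
\]
The polynomials $p_1$ and $p_2$ depend only on $\Lambda_2,\Lambda_3,\Lambda_4$. For larger $|\xi|$, Lemma \ref{L5} bounds the characteristic function by $e^{-ch}$.

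We use Esseen's smoothing inequality \citep[Chapter XVI]{Feller1971} with cutoff $h^2$. It bounds the uniform error of the corresponding distribution function by $Ch^{-2}$ plus $C$ times the integral, over $|\xi|\le h^2$, of the characteristic function error divided by $|\xi|$. We obtain
\[
\Pr(\tilde S_h\le z\mid\bx)=\Phi_h(z)-\frac{\Psi_2(\bx)}{2\omega^2h}z\varphi(z)+O(h^{-3/2}).
\]
Here $\Phi_h=\Phi+(h^{-1/2}\tilde p_1+h^{-1}\tilde p_2)\varphi$, with polynomials $\tilde p_1,\tilde p_2$ free of $\bx$.

Let $z_h=\Phi^{-1}(\tau)+O(h^{-1/2})$ solve $\Phi_h(z_h)=\tau$. Since $\Phi_h'=\varphi+O(h^{-1/2})$, the $\tau$-quantile of $\tilde S_h$ is $z_h+\Psi_2(\bx)\Phi^{-1}(\tau)/(2\omega^2h)+O(h^{-3/2})$. Therefore
\[
Q_\tau(S_h\mid\bx)=h\Lambda_1+\omega\sqrt h\,z_h+\Psi_1(\bx)+\frac{\Psi_2(\bx)\Phi^{-1}(\tau)}{2\omega\sqrt h}+O(h^{-1}).
\]
The first two terms are free of $\bx$. Taking differences and dividing by $h$ completes the proof.
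\end{proof}

\begin{proof}[Proof of Theorem \ref{TM4}]
Let $\varrho_{\bvt}$ be the constant $\varrho$ in case (a), and the dominant root under $\bvt$ in case (b). The latter is regular, because the matrix of $P_{2,\bvt}$ is regular and a simple eigenvalue is analytic in the matrix entries. Put $\Gamma_{\bvt}=\varrho_{\bvt}^{-h}\Delta_{h,\bvt}$, and take $h_0$ from Lemma \ref{L3} with $L=9$.

\emph{Step 1: the resolvent.} Let $\mathcal D=P_{\bvt}-P$. The transition map is a polynomial in the values of $\bvt$. Taylor's formula thus gives a linear map $P'$ with
\[
\|\mathcal D\phi\|_k+\|P'[\bet]\phi\|_k\le C\|\bet\|_\infty\|\phi\|_{k+1},\qquad\|(\mathcal D-P'[\bet])\phi\|_k\le C\|\bet\|_\infty^2\|\phi\|_{k+2}.
\]
Choose $\varrho_0\in(r_3,|\varrho|)$ larger than the moduli of all eigenvalues of $P_2$ other than $1$ and, in case (b), $\lambda$. Our contours are the circle $|\zeta|=\varrho_0$ and small circles around these excluded eigenvalues. On them, put $\mathcal R_{\bvt}=(\zeta-P_{\bvt})^{-1}$ and $\mathcal R=\mathcal R_{\bth}$. Then
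\[
\mathcal R_{\bvt}=\mathcal R+\mathcal R\mathcal D\mathcal R+\mathcal R_{\bvt}\mathcal D\mathcal R\mathcal D\mathcal R .
\]
By Lemma \ref{L2}.3, $\mathcal R_{\bvt}$ is therefore regular as an operator from $\cB_5$ to $\cB_3$, uniformly on the contours. Apply it to $\partial_y^aF_{h_0,\bvt}(y\mid\cdot)$ for $a\le3$. By Lemma \ref{L3}, the function
\[
G_{\zeta,\bvt}(y,\bx)=[\mathcal R_{\bvt}F_{h_0,\bvt}(y\mid\cdot)](\bx)
\]
is regular in $C_b^3$, uniformly in $\zeta$.

\emph{Step 2: the distribution functions.} For $h\ge h_0$, we have $F_{h,\bvt}=(2\pi\ii)^{-1}\oint\zeta^{h-h_0}G_{\zeta,\bvt}\dd\zeta$ over all the contours. The circle around $1$ contributes $F_{\bvt}(y)$, which is regular and free of $\bx$. Hence $F_{h,\bvt}=F_{\bvt}+\varrho_{\bvt}^h\Upsilon_{h,\bvt}$, where
\[
\Upsilon_{h,\bvt}=\frac1{2\pi\ii}\oint_{|\zeta|=\varrho_0}\Big(\frac{\zeta}{\varrho_{\bvt}}\Big)^h\zeta^{-h_0}G_{\zeta,\bvt}\dd\zeta+\frac{\varrho_{\bvt}^{-h_0}}{2\pi\ii}\oint_{\text{around }\lambda}G_{\zeta,\bvt}\dd\zeta .
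\]
The second term is present only in case (b). Since $h^2a^h$ is bounded in $h$ for $0<a<1$, both $(\zeta/\varrho_{\bvt})^h$ and $\varrho_{\bvt}^h$ are regular uniformly in $h$. So $\Upsilon_{h,\bvt}$ and $F_{h,\bvt}$ are regular in $C_b^3$, uniformly in $h\ge h_0$.

\emph{Step 3: the quantiles.} By Lemma \ref{L1}.2, $\partial_yF_{h,\bvt}\ge c$ wherever $F_{h,\bvt}$ lies in a small neighbourhood of $\cT$. It follows first that $Q_{h,\bvt}-Q_h=O(\|\bet\|_\infty)$, and then by Taylor's formula that
\[
Q_{h,\bvt}-Q_h=-\frac{F_h'[\bet](Q_h\mid\bx)}{\partial_yF_h(Q_h\mid\bx)}+O(\|\bet\|_\infty^2).
\]
Differentiating $F_{h,\bvt}(Q_{h,\bvt}\mid\bx)=\tau$ in $\bx$ gives
\[
\varrho_{\bvt}^{-h}\nabla_{\bx}Q_{h,\bvt}(\tau\mid\bx)=-\frac{(\nabla_{\bx}\Upsilon_{h,\bvt})(Q_{h,\bvt},\bx)}{(\partial_yF_{h,\bvt})(Q_{h,\bvt}\mid\bx)} .
\]
The numerator and denominator are regular families in $C_b^2$ evaluated at a regular argument, and the denominator is at least $c$. The ratio is therefore regular, uniformly in $(h,\tau,\bx)$. Integrating along the segment from $\bx$ to $\bx'$ shows that $\Gamma_{\bvt}$ is regular in the supremum norm over $h\ge h_0$.

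\emph{Step 4: the limit.} Lemma \ref{L4} covers the finitely many horizons $h<h_0$. So there is a bounded linear map $\Gamma'$, not depending on $M$, such that
\[
t_\nu^{-1}(\Gamma_{\bth+t_\nu\bet_\nu}-\Gamma_{\bth})\to\Gamma'[\bet]
\]
uniformly in all indices, whenever $t_\nu\downarrow0$, $\bet_\nu\to\bet$ and $\bth+t_\nu\bet_\nu\in\Theta_M$. This convergence is uniform over directions in compact subsets of $C[0,1]$.

By Lemma \ref{L6}, the sequences $\sqrt N(\widehat\bth-\bth)$ and $\sqrt N(\bth^*-\bth)$ are tight. Also, $\widehat\bth$ and $\bth^*$ lie in $\Theta_M$ with limiting probability arbitrarily close to one when $M$ is large. Hence
\[
\sqrt N(\Gamma_{\widehat\bth}-\Gamma_{\bth})=\Gamma'[\sqrt N(\widehat\bth-\bth)]+o_P(1),\qquad\sqrt N(\Gamma_{\bth^*}-\Gamma_{\widehat\bth})=\Gamma'[\mathbf G]+o_P(1).
\]
Since $\mathbf G$ is independent of the data, both claims follow with $\mathcal Z=\Gamma'[\mathbf G]$.
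\end{proof}

\subsection{Proofs of the Preliminary Lemmas}\label{A3}

\begin{proof}[Proof of Lemma \ref{L1}]
(1). The first two claims follow from compactness when $\epsilon_0$ is small. Each $\bA(\bv)$ then maps the difference set $\bar\cX-\bar\cX$ into one compact subset of $\cX-\cX$. In the norm whose open unit ball is $\cX-\cX$, every $\bA(\bv)$ thus has norm at most some $\kappa<1$.

(2). Take $Y=y_{i,h}$ and write $u_k=\Phi(\xi_k)$ with independent standard normal $\xi_k$. By part 1, $|m_ks_k|\le C\kappa^{(n-k)/p}$. So $Y$ is a Lipschitz function of $(\xi_1,\ldots,\xi_n)$ in the Euclidean norm, with a constant $1/c$ free of $h$. The set $\{Y\le y+a\}$ therefore contains the $ca$-neighbourhood of $\{Y\le y\}$. By the Gaussian isoperimetric inequality \citep{Borell1975}, the $t$-neighbourhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
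(1). When polynomials are ordered by degree, $P_2$ is block triangular with the three stated blocks. The $h$th power of the last block sends $\bS$ to $E[\bPi_h^\top\bS\bPi_h]$. This matrix has norm at most $\|\bS\|E\|\bPi_h\|^2$, and its trace is at least $E\|\bPi_h\|^2$ when $\bS$ is the identity. The spectral radius is thus $r_2$. Jensen's inequality gives $r_1\le r_2^{1/2}\le r_3^{1/3}<1$.

(2). Because $\bx_h$ is affine in $\bx$,
\[
\nabla^lP^h\phi(\bx)=E\big[\nabla^l\phi(\bx_h)(\bPi_h\,\cdot,\ldots,\bPi_h\,\cdot)\big].
\]
Also $\|\nabla^l\phi(\bx)\|\le C\|\phi\|_3(1+\|\bx\|)^{3-l}$ for $l\le3$, so the third moments make $P$ bounded.

Split $\cB_3$ into the polynomials of degree at most two and the functions vanishing to second order at $\bx^\circ$. Then $P$ is upper triangular, with diagonal blocks $P_2$ and, say, $\tilde P$. The display gives $\|\tilde P^h\|\le E\|\bPi_h\|^3$. Hence $(\zeta-\tilde P)^{-1}$ is analytic for $|\zeta|>r_3$. Inverting the triangular matrix proves the claim about the spectrum. Integrating the inverse around an eigenvalue shows that its spectral subspace lies in the polynomial block.

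(3). The products $\bPi_h$ are now bounded, so on $\cB_k$ we have $\|\tilde P_{\bvt}^h\|\le CE\|\bPi_{h,\bvt}\|^3$. Given $\varrho>r_3$, choose $h_1$ with $E\|\bPi_{h_1}\|^3<\varrho^{h_1}$. This inequality persists on $\Theta_M$ for small $\epsilon_0$, and submultiplicativity gives $\|\tilde P_{\bvt}^h\|\le C\varrho^h$. The finite matrix $P_{2,\bvt}$ is continuous in $\bvt$, and the off-diagonal block is uniformly bounded. The triangular inverse is thus uniformly bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Let $h_0=(L+5)(q+1)+1$ and $Y=y_{i,h_0}$. Divide the first $h_0-1$ transitions into $L+5$ blocks of $q+1$ transitions each.

The state at the end of a block $B$ consists of variables generated within $B$. Given the later ranks, $Y$ is affine in that state, with a nonzero slope by Assumption \ref{As3}.3. The most recent variable with a nonzero slope coefficient has that coefficient as its multiplier. By compactness,
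\[
\chi_B\coloneqq\sum_{l\in B}m_l^2\ge c\quad\text{for all ranks and all }\bvt\in\Theta_M .
\]

Call $W$ a \emph{weight of order $k$} if it is a function of $\bx$ and of the values $\bvt_{(l)}(u_l),\dot\bvt_{(l)}(u_l)$, with $C^k$ norm at most a constant in these arguments. Polynomials are weights of every order, since the arguments are bounded. So are $1/s_l$ and $1/\chi_B$, after modification outside the range of their arguments.

Let $\phi$ be smooth with $|\phi|\le1$, let $W$ be a weight of order $k$, and let $\mathcal S$ be a union of $k$ blocks. We claim that
\begin{equation}\label{ibp}
\Big|\int\phi^{(k)}(Y-y)\,W\dd\bu_{\mathcal S}\Big|\le C,
\end{equation}
uniformly in $\phi$, $y$, $\bx$, $\bvt$ and the remaining ranks. This is clear for $k=0$. For $k\ge1$, take a block $B\subset\mathcal S$. By \eqref{grad},
\[
\phi^{(k)}(Y-y)\,W=\sum_{l\in B}\frac{m_lW}{s_l\chi_B}\,\frac{\partial}{\partial u_l}\phi^{(k-1)}(Y-y).
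\]
Integrate the $l$th term by parts in $u_l$. The result is an integral in $u_l$ against the sum of Lebesgue measure, unit masses at $0$ and $1$, and the variation measure of $\dot\bvt$. This measure has mass at most $3+M$. For fixed $u_l$, the integrand is $\phi^{(k-1)}(Y-y)$ times a weight of order $k-1$; at a jump of $\dot\bvt$ this follows from the mean value theorem. Now fix the ranks in $B$ and apply the induction hypothesis to the other $k-1$ blocks. This proves \eqref{ibp}.

For $s\in[0,1]$, let $H(y,\bx,s)=E\phi(Y_{\bth+s\bet}-y)$. Differentiate at most $L+1$ times in $(y,\bx)$ and $b\le2$ times in $s$. The result is a finite sum of expectations of $\phi^{(k)}(Y-y)$, with $k\le L+3$, multiplied by a polynomial weight and by $b$ factors of the form $\eta(u_l)$, where $\eta$ is a component of $\bet$. At least $L+3$ blocks contain none of these $u_l$. Applying \eqref{ibp} on those blocks, we never differentiate the factors $\eta(u_l)$, and we get
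\begin{equation}\label{Hb}
\|\partial_s^bH(\cdot,\cdot,s)\|_{C_b^{L+1}}\le C\|\bet\|_\infty^b,\qquad b=0,1,2 .
\end{equation}
At $s=0$, the derivative $\partial_sH$ is linear in $\bet$, and its bound holds for every continuous $\bet$.

Finally, let $\phi$ tend to $\I(\cdot\le0)$ pointwise off zero. Then $H\to F_{h_0,\bth+s\bet}$ pointwise. By the case $b=2$ of \eqref{Hb}, $\partial_sH|_{s=0}$ also converges pointwise. This holds first for small smooth $\bet$, and then for all continuous $\bet$ by linearity and density. By the Arzel\`a--Ascoli theorem, the limits inherit in $C_b^L$ the bounds \eqref{Hb} for $b=0,1$ and the second-order Taylor bound in $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
By compactness, it suffices to prove convergence along every sequence $(\tau_\nu,\bx_\nu)\to(\tau,\bx)$. The law of $Y=y_{i,h}$ is continuous and its support is an interval. Hence $y_\nu=Q_h(\tau_\nu\mid\bx_\nu)\to y=Q_h(\tau\mid\bx)$. Uniformly in $\bu$,
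\[
Y_{\bth+t_\nu\bet_\nu}(\bx_\nu,\bu)=Y(\bx_\nu,\bu)+t_\nu Y'[\bet](\bx,\bu)+o(t_\nu),
\]
where $Y'[\bet]$ is continuous in $(\bx,\bu)$ and is a bounded linear function of $\bet$.

The endpoints $Y|_{u_n=0}$ and $Y|_{u_n=1}$ are fixed affine functions of the preceding path, which has a density. Each is therefore either constant or almost surely different from $y$. A constant endpoint cannot equal $y$, because $0<\tau<1$. Let $\mathcal U$ be the set of $\bu_{<n}$ for which $y$ lies strictly between the endpoints. It is open. It is also nonempty, because $Y$ maps the open cube onto the interior of its support.

Fix a real number $a$. For given $\bu_{<n}$, compare the lengths of
\[
\{u_n:Y_{\bth+t_\nu\bet_\nu}(\bx_\nu,\bu)\le y_\nu+t_\nu a\}\quad\text{and}\quad\{u_n:Y(\bx_\nu,\bu)\le y_\nu\}.
\]
Their difference divided by $t_\nu$ is bounded, since $s_n\ge c$. On $\mathcal U$ it tends to $(a-Y'[\bet])/s_n$, evaluated at the root $u_n$ of $Y=y$. Off $\mathcal U$ it tends to zero almost everywhere. Dominated convergence gives
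\[
F_{h,\bth+t_\nu\bet_\nu}(y_\nu+t_\nu a\mid\bx_\nu)=\tau_\nu+t_\nu\int_{\mathcal U}\frac{a-Y'[\bet]}{s_n}\dd\bu_{<n}+o(t_\nu).
\]
Taking $a$ on either side of the zero of this integral proves the lemma, with $Q_h'[\bet]=\int_{\mathcal U}s_n^{-1}Y'[\bet]\big/\int_{\mathcal U}s_n^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
The density of the path up to date $h+q$ is a product of one-step conditional densities. We set each of these to zero when its regressor cannot arise from $\bar\cX$. Every factor is then either zero or in $[c,C]$.

Select the variables $y_{i,t}$ with $t\le h$ a positive multiple of $q+1$. Such a variable enters only factors dated $t,\ldots,t+q$, so no factor contains two selected variables. Given all other variables, the selected ones are therefore independent.

Let $\mathcal A_t$ be the event that all ranks dated $t,\ldots,t+q$ lie in $[1/4,3/4]$. On $\mathcal A_t$, the variables with these dates are at distance at least $c$ from the ends of their conditional supports. Those ends are affine in $y_{i,t}$ with bounded coefficients. So the path keeps a positive density when $y_{i,t}$ moves by less than a fixed amount. The conditional density of $y_{i,t}$ is proportional to a product of at most $p(q+1)$ factors, and is thus bounded by $C$ on $\mathcal A_t$.

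A variable $X$ with density at most $C$ on a fixed bounded interval satisfies $|Ee^{\ii\xi X}|\le1-c\min\{\xi^2,1\}$. Indeed, for small $c$ and any $a$, the variable $\xi X-a$ is at distance at least $c\min\{|\xi|,1\}$ from $2\pi\mathbb Z$ with probability at least $1/2$. Consequently,
\[
|E[e^{\ii\xi S_h}\mid\bx]|\le E\prod_t\big[1-c\min\{\xi^2,1\}\I(\mathcal A_t)\big].
\]
The $\lfloor h/(q+1)\rfloor$ events $\mathcal A_t$ are independent, each with probability $2^{-p(q+1)}$. The bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L6}]
We drop the index $\ell$. Put $\bW_t=(\bz_t^\top,w_t\bz_t^\top)^\top$ and $s_t(u)=\bz_t^\top\partial_u\bth(u,\gamma_t)$. Within the kernel window, $\bW_t$ is bounded and $c\le s_t\le C$ for large $T$. Define
\[
\bZ(u)=\frac1{\sqrt N}\sum_tK_t\bW_t\{u-\I(U_t<u)\},\qquad\bH_T(u)=\frac1N\sum_t\frac{K_t\bW_t\bW_t^\top}{s_t(u)} .
\]

\emph{Step 1: sample moments.} By Lemma \ref{L1}.1, within the window $\bz_t$ differs by $O(\delta+\kappa^N)$ from the frozen stationary regressor driven by the same ranks. The same contraction shows that Lipschitz functions of the stationary regressor have geometrically decaying autocovariances. Kernel averages of such functions therefore converge in probability.

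As $\bH_T$ is uniformly Lipschitz in $u$, it converges uniformly to $\mathrm{diag}\{\bH,\bH\int w^2K\}$. This matrix is positive definite, since the nonconstant regressors have a joint density. Likewise $\widehat\bSig\to_P\bSig$.

\emph{Step 2: the score process.} The summands of $\bZ(u)$ are bounded martingale differences. Rosenthal's inequality \citep[Theorem 2.12]{HH1980} gives, for grid points $u\ne u'$,
\[
E\|\bZ(u)-\bZ(u')\|^4\le C\{|u-u'|^2+|u-u'|/N\}\le C|u-u'|^2 .
\]
The last bound extends to $\cL\bZ$ on $[0,1]$, so $\cL\bZ$ is tight by Kolmogorov's criterion. It also shows that the norms of the grid increments of $\bZ$ sum to $O_P(\sqrt J)$.

By the martingale central limit theorem and Step 1, the first block of $\cL\bZ$ converges weakly to $\bSig^{1/2}\mathbf B$. Different equations have independent limits, because their summands are distinct terms of one martingale, ordered as the variables are generated.

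\emph{Step 3: a uniform Bahadur representation.} Let $\bbe(u)$ stack $\bth(u,\gamma)$ and $\delta\partial_\gamma\bth(u,\gamma)$. Put $\varepsilon_N=\delta^2+N^{-3/4}\log N$. Assumption \ref{As4} gives $\sqrt N\varepsilon_N\to0$ and $J^2\varepsilon_N=O(1)$.

Let $u$ be a grid point and $\|\ba\|\le N^{-1/2}\log N$. The threshold $\bW_t^\top(\bbe(u)+\ba)$ is within $O(\delta^2+\|\ba\|)=o(1/J)$ of the true conditional $u$-quantile, so it lies inside the conditional support. Hence
\[
\I\{y_t<\bW_t^\top(\bbe(u)+\ba)\}-\I(U_t<u)
\]
has conditional mean $\bW_t^\top\ba/s_t(u)+O(\delta^2+\|\ba\|^2)$ and conditional variance $O(N^{-1/2}\log N)$.

By the inequality of \citet{Freedman1975}, a martingale with increments at most $b$ and conditional variances summing to at most $V$ exceeds $x$ with probability at most $\exp\{-x^2/(2V+2bx)\}$. Apply this at each grid point $u$ and each $\ba$ in a net of mesh $1/N$; there are polynomially many such pairs. Moving $\ba$ off the net changes an indicator only if $y_t$ is within $C/N$ of the threshold. By the same inequality, at most $O_P(\log N)$ observations do so, uniformly over the pairs. Thus, uniformly in $u$ and $\ba$,
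\[
\frac1N\sum_tK_t\bW_t\big[u-\I\{y_t<\bW_t^\top(\bbe(u)+\ba)\}\big]=N^{-1/2}\bZ(u)-\bH_T(u)\ba+O_P(\varepsilon_N).
\]

The left side is minus a subgradient of the convex objective divided by $N$. Consider the sphere of radius $C\varepsilon_N$ about $N^{-1/2}\bH_T^{-1}\bZ$. For large $C$, with probability close to one, the subgradient points strictly outward on this sphere for every grid point. All minimizers then lie within the sphere. Therefore, uniformly on the grid,
\[
\widehat\bb^0(u)-\bth(u)=N^{-1/2}(\mathbf I,\mathbf 0)\bH_T(u)^{-1}\bZ(u)+O_P(\varepsilon_N).
\]
Since $\|\cL\bth-\bth\|_\infty=O(J^{-2})=o(N^{-1/2})$, Step 2 gives $\sqrt N(\widehat\bth-\bth)\Rightarrow\mathbf G$.

\emph{Step 4: derivatives.} For a grid function $a$, the derivative of $\cL a$ is bounded by $2J\max|a|$. Its total variation is at most $2J$ times the sum of the absolute increments of $a$. The derivative of $\cL\bth$ is within $O(1/J)$ of $\dot\bth$ and has bounded variation. Steps 2 and 3 now show that $\partial_u\widehat\bth-\dot\bth$ is uniformly $O_P(J^{-1}+JN^{-1/2})=o_P(1)$. They also bound the total variation of $\partial_u\widehat\bth$ by
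\[
O_P(1+J^{3/2}N^{-1/2}+J^2\varepsilon_N)=O_P(1).
\]

It follows that $\widehat\bH\to_P\bH$ uniformly and that $\widehat\bH^{-1}$ has total variation $O_P(1)$. The first fact gives $\sqrt N(\bth^*-\widehat\bth)=\mathbf G+o_P(1)$. The absolute grid increments of a Brownian bridge sum to $O_P(\sqrt J)$. The two derivative bounds above therefore hold for $\bth^*$ as well.
\end{proof}

\end{document}
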